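# Learning Matrix Functions from Their Leading Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a matrix function

$$f(x)=\prod_{i=1}^n A_i(x_i)$$

of width $m$ over $\mathbb Z_N$, and put $D=\lceil m\log N\rceil$. Bshouty, Tamon and Wilson showed that $f$ is learnable when queries return its exact value. We give a deterministic polynomial time learning algorithm that needs only the $O(\sqrt D+\log n)$ leading bits of each value. The modulus and the matrices are arbitrary and unknown. The hypothesis approximates $f$ on every input and loses only $O(\log nD)$ bits of precision. We also prove the following.

1. The exponent $1/2$ is optimal. Under the learning with errors assumption with subexponential modulus, $D^{1/2-\nu}$ bits do not suffice for any $\nu>0$.
2. Below the threshold, $b$ bits suffice in time $2^{\tilde O(D/b^2)}$ times a polynomial, down to polylogarithmic $b$.
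3. Sparse polynomials over $\mathbb Z_{2^k}$ with unknown exponents are learnable from their leading bits, and truncated linear recurrences with unknown parameters are predictable.

The algorithm decodes a lattice that is itself known only approximately, and it uses linear programming to keep errors from multiplying.

**Keywords:** Query learning; Automata over rings; Lattice reduction; Learning with errors.

## 1 Introduction

Angluin's algorithm for finite automata [A87] was extended to multiplicity automata over fields in [BV94] and [BBBKV96]. Bshouty, Tamon and Wilson [BTW98] then removed the need for a field. Their algorithm learns matrix functions over any commutative Artinian ring, and in particular over $\mathbb Z_N$. Later work covers principal ideal domains [HKRS20] and number rings [AGPS25]. All of these algorithms solve linear equations whose coefficients are answers to queries, and they need every bit of those answers.

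Some such requirement is unavoidable. Banerjee, Peikert and Rosen [BPR12] showed that, under the learning with errors (LWE) assumption, the leading bits of a suitable matrix product modulo $N$ form a pseudorandom function. Thus one function can be learnable from all of its bits and unpredictable from some of them. We ask how many bits it takes to pass from one behavior to the other. The answer is about $\sqrt{m\log N}$.

A *matrix function* over a ring $R$ and a finite alphabet $X$ is a product $f(x)=\prod_{i=1}^nA_i(x_i)$, where $A_i:X\to R^{m_i\times m_{i+1}}$ and $m_1=m_{n+1}=1$. Its *width* is $m=\max_i m_i$. Take $R=\mathbb Z_N$ and $D=\lceil m\log N\rceil$, and let a query reveal $f(x)/N$ modulo 1 with error at most $2^{-b}$. We show that if

$$b\ge C(\sqrt D+\log n)$$

for an absolute constant $C$, then a polynomial time algorithm learns $f(x)/N$ with error $O(n^3D^2)2^{-b}$ on every input. There are no exceptional moduli or matrices, and the errors in the answers may be adversarial. When $m=o(\log N)$ and $\log n=o(\log N)$, the algorithm sees a vanishing fraction of each value.

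Like its predecessors, our algorithm keeps tables indexed by prefixes and suffixes. Two difficulties are new. First, a dependency between rows is useful only if its coefficients are small. The tables have dimension of order $D$ or more, so the usual guarantee of lattice reduction would cost more bits than we have. We show that the cost depends on the order of the group generated by the true rows, with only a logarithmic contribution from the dimension. Second, paying this cost at each of the $n$ levels would multiply it by $n$. Our hypothesis restores its precision after every level by solving a linear program.

We obtain three further results.

- Under LWE with subexponential modulus, no polynomial time algorithm learns from $D^{1/2-\nu}$ bits, even if $N$ is known. Under the ring version of the assumption this holds already for width one.
- For every $b\ge C(\log^2D+\log n)$, learning is possible in time $2^{O(D\log^2D/b^2)}$ times a polynomial.
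- Polynomials over $\mathbb Z_{2^k}$ with $n$ variables, $t$ terms and arbitrary unknown exponents are learnable from $O(\sqrt{tk}+\log n)$ leading bits. Linear recurrences of order $m$ modulo an unknown $N$ are predictable from $O(\sqrt{m\log N})$ leading bits.

Section 2 defines the model and Section 3 reviews the closest earlier work. Section 4 contains the lattice arguments. Section 5 introduces our hypothesis class, and Section 6 presents and analyzes the algorithm. Section 7 gives the applications and Section 8 the lower bound. A reader mainly interested in the algorithm can take Lemma 4.3 on trust and go on to Section 5.

## 2 The Learning Model

Let $\mathbb T=\mathbb R/\mathbb Z$. For a real vector $u$, we write $|u|$ for the largest absolute value of a coordinate and $\|u\|$ for the largest distance of a coordinate from $\mathbb Z$. The second notation also applies to vectors over $\mathbb T$. Logarithms are to base 2.

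We adapt the query model of [A88] to a target $F:X^n\to\mathbb T$. The main example is $F=f/N$. Fix $b$ and put $\delta=2^{-b}$.

A *$b$-bit substitution query* on $x$ returns a multiple $\tilde F(x)\in[0,1)$ of $\delta$ with $\|\tilde F(x)-F(x)\|\le\delta$. The first $b$ binary digits of $F(x)$ are one valid answer. We store all answers, so no input is asked twice.

An *equivalence query with tolerance $\varepsilon$* submits a hypothesis $h$. The reply is YES if $\|h(x)-F(x)\|\le\varepsilon$ for all $x$, and otherwise it is an input that violates this inequality. The learner succeeds when it receives YES.

The learner is given $n$, $X$, $b$ and an integer $D\ge m\log N$. It is not given $N$. Our time bounds apply both to learning and to evaluating the hypotheses. Some tolerance is needed if the goal is to be attainable from the leading bits, since two different matrix functions can have the same leading bits everywhere.

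## 3 A Review of Learning from Approximate Values

The quantity $\sqrt{m\log N}$ is familiar from problems in which the linear structure is known. Boneh and Venkatesan [BoV96] recover a hidden residue modulo a prime from about $\sqrt{\log N}$ leading bits of known random multiples of it. Eldar and Hallgren [EH22] give a quantum algorithm that decodes $N$-periodic lattices of group rank $m$ within a factor $2^{O(\sqrt{m\log N})}$. The LLL algorithm achieves the same factor classically [DW21, EH22]. In these results the modulus and the lattice are given exactly, and only the point to be decoded is noisy. A learner has neither, because every entry of its tables is rounded.

Unknown parameters have been studied for truncated congruential generators. The rigorous analysis in [FHKLS88] assumes a known modulus and multiplier. Boyar [B89] allows them to be unknown when only $O(\log\log N)$ bits are discarded. Stern [St87] attacks heavier truncation by searching for short integer relations among the truncated outputs, and we use this idea. His method and its refinements rest on heuristic assumptions; see [CS05], and [Y+22] for recurrences of higher order. The difficulty is that a short relation among rounded values need not hold for the true values. Our analysis allows such false relations.

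For real valued functions of low rank, Liu and Moitra [LM25] and Golowich, Liu and Shetty [GLS25] control the growth of errors by convex optimization at evaluation time. Our linear program is inspired by theirs. Their methods do not apply directly, since values in $\mathbb T$ cannot be multiplied by real coefficients, and a table of rank one modulo $N$ can have large real rank. We use lattice decoding to find a subspace on which real coefficients are legitimate.

## 4 Lattice Definitions

We begin with the notion of dependence that replaces linear dependence.

**Definition 1** A *signed sum* of elements $v_1,\dots,v_k$ of an Abelian group is a sum $\sum_i c_iv_i$ with every $c_i\in\{-1,0,1\}$.

**Lemma 4.1** *Let $v_1,\dots,v_k$ lie in an Abelian group of order at most $2^D$. If no $v_j$ is a signed sum of its predecessors then $k\le D$.*

**Proof** If two different subsets had the same sum, the last element of their symmetric difference would be a signed sum of its predecessors. So the $2^k$ subset sums are distinct. ∎

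The *heights* $g_1,g_2,\dots$ of an ordered lattice basis are the Euclidean lengths of its Gram–Schmidt vectors. Their product is the determinant of the lattice. The zero lattice has determinant 1. A basis can be *size reduced* in polynomial time without changing its Gram–Schmidt vectors, after which its $j$th vector has length at most $(g_1^2+\dots+g_j^2)^{1/2}$.

**Fact 4.1** *Let $\Lambda$ be a sublattice of rank $k$ of a lattice $L$.*

*(a) For any basis of $L$, $\det\Lambda$ is at least the product of the heights at some $k$ distinct positions.*

*(b) Let $V$ be a subspace spanned by vectors of $L$, and let $\pi$ be the orthogonal projection with kernel $V$. Then the ranks of $\Lambda\cap V$ and $\pi(\Lambda)$ add up to $k$, and $\det(\Lambda\cap V)\cdot\det\pi(\Lambda)\le\det\Lambda$.*

**Proof** For (a), choose a basis of $\Lambda$ in echelon form, so that the last nonzero coefficients of its vectors are at positions $i_1<\dots<i_k$. Its $j$th height is at least $g_{i_j}$.

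For (b), the ranks add up because $\pi(\Lambda)$ is a sublattice of the lattice $\pi(L)$. Projecting only along the span of $\Lambda\cap V$ would give equality of determinants. The further projection preserves the rank and cannot increase volume. ∎

**Definition 2** Let $\alpha\ge1$ and $0<\sigma\le1$. A reduction procedure has *quality* $(\alpha,\sigma)$ if it turns any rational basis into a basis of the same lattice, without increasing the largest height, so that $g_i\le\alpha2^{\sigma(j-i)}g_j$ for all $i<j$.

The LLL algorithm runs in polynomial time and has quality $(1,1/2)$ [LLL82]. It is the only procedure needed for our polynomial time results. In the next two lemmas, "efficiently" means in deterministic polynomial time with calls to a fixed procedure of quality $(\alpha,\sigma)$.

For the rest of this section, $H$ is an unknown real $r\times l$ matrix with $r+l\le w$. Its rows, taken modulo 1, generate a group of order at most $2^D$. We are given a rational matrix $\tilde H=H+E$, where every entry of $E$ has absolute value at most $\delta$. Put

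$$\kappa=\left\lceil\sqrt{\sigma(D+1)}\right\rceil,\quad \theta=2^{\kappa+1}\sqrt w,\quad G=\alpha\theta2^{3\kappa+2},\quad K=\sqrt w\,G=8\alpha w2^{4\kappa}.\tag{1}$$

Given a rational $B$ with $K^2\le B\le1/(2w\delta)$, define

$$v(c,z)=\big(c,\ B(c\tilde H+z)\big),\qquad L=\{v(c,z):c\in\mathbb Z^r,\ z\in\mathbb Z^l\}.$$

**Lemma 4.2** *One can efficiently compute a size reduced basis of $L$ that consists of a* head*, whose heights are at most $G$, followed by a* tail*, whose heights lie in $(\theta,B]$.*

**Proof** Let $L_i$ be the sublattice in which $c$ is supported on the first $i$ coordinates. The vectors $v(0,e_1),\dots,v(0,e_l),v(e_1,0),\dots,v(e_i,0)$ form a basis of $L_i$. Its first $l$ heights are $B$ and the others are 1. So $\det L_i=B^l$, and by Fact 4.1(a) every sublattice of $L$ has determinant at least 1.

The true relations among the first $i$ rows form the sublattice

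$$\Lambda_i=\{v(c,z)\in L_i: cH+z=0\},$$

which is used only in the analysis. Its elements are the vectors $(c,BcE)$, where $c$ ranges over a subgroup of index at most $2^D$ in $\mathbb Z^i$. Hence it has rank $i$. If $E_i$ consists of the first $i$ rows of $E$, then

$$\det\Lambda_i\le2^D\det(I+B^2E_iE_i^T)^{1/2}\le2^De^{B^2\delta^2rl/2}\le2^{D+1}.\tag{2}$$

We construct a basis of the required kind for $L_0,L_1,\dots,L_r$ in turn. For $L_0$, all the vectors $v(0,e_j)$ go in the tail. Suppose we have the basis for $L_{i-1}$. Let $M$ be the lattice generated by its head, let $k$ be the rank of $M$, and let $\pi$ be the projection orthogonal to $M$. Append $v(e_i,0)$ to the tail. This gives a basis of $L_i$ whose last height is 1.

We first bound $\tau=\operatorname{rank}\pi(\Lambda_i)$. By Fact 4.1(b) and (2), $\det\pi(\Lambda_{i-1})\le2^{D+1}$. This lattice lies in $\pi(L_{i-1})$, which has a basis with all heights above $\theta>2^\kappa$. By Fact 4.1(a), its rank is at most $(D+1)/\kappa$. Passing from $\Lambda_{i-1}$ to $\Lambda_i$ adds one dimension, so

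$$\tau\le1+(D+1)/\kappa.$$

Next we bound $\det M$. All heights in the extended tail are at least 1, so $\det\pi(\Lambda_i)\ge1$. By Fact 4.1(b), the lattice $\Lambda_i\cap M$ has rank $i-\tau$ and determinant at most $2^{D+1}$. The heights in the head are at most $B$. Applying Fact 4.1(a) inside $M$ gives $\det M\le2^{D+1}B^{k-i+\tau}$. The tail has $l+i-k$ vectors, and therefore

$$\prod_{j\in\text{tail}}\frac B{g_j}=B^{l+i-k}\,\frac{\det M}{B^l}\le2^{D+1}B^\tau.\tag{3}$$

Now reduce the projected tail, and perform the same integer operations on the tail itself. The product in (3) is unchanged, and each of its factors is still at least 1. Let $J$ be the number of tail heights that are now at most $\sqrt B$. Then $B^{J/2}\le2^{D+1}B^\tau$. Since $\log B\ge2\kappa$,

$$J\le2\tau+(D+1)/\kappa\le2+3(D+1)/\kappa,\qquad\text{so}\qquad\sigma J\le3\kappa+2.$$

Number the tail positions from 1. If some tail height is at most $\theta$, let $j$ be the last position where this happens. Every tail position $j'$ with $j-J\le j'\le j$ satisfies

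$$g_{j'}\le\alpha2^{\sigma J}\theta\le G\le\sqrt B.$$

There cannot be $J+1$ such positions. Thus $j\le J$, and the first $j$ tail heights are all at most $G$. Move these $j$ vectors to the head.

The remaining tail heights exceed $\theta$, and size reduction completes the step. After each step the basis vectors have length at most $\sqrt w\,B$ and a fixed common denominator, so all numbers have polynomial length. ∎

The next lemma is the only form in which we use lattices. It describes a procedure $\mathit{Decode}(\tilde H,y,\rho)$, where $y$ is a rational estimate of an unknown row and $\rho$ is the accuracy of that estimate.

**Lemma 4.3** *Let $w\delta\le\rho\le1/(2K^2)$ and $y\in\mathbb Q^l$. One can efficiently compute $c\in\mathbb Z^r$ with $|c|\le K$, and linear constraints with auxiliary variables that define a set $\Pi\subseteq\mathbb R^l$, with the following properties.*

*(i) If $t\in\mathbb R^l$ is congruent modulo 1 to a signed sum of the rows of $H$, and $|t-y|\le\rho$, then $\|cH-t\|\le4K\rho$ and $t\in\Pi$.*

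*(ii) If $d\in\{-1,0,1\}^l$ and $Hd\equiv0\pmod1$, then $|(u-u')\cdot d|\le w^2\delta$ for all $u,u'\in\Pi$.*

**Proof** Apply Lemma 4.2 with $B=1/(2\rho)$, and let $V$ be the real span of the head. Run Babai's nearest plane algorithm [B86] with target $(0,By)$, and let $v_0=v(c_0,z_0)$ be the result. Output $c=c_0$ if $|c_0|\le K$, and $c=0$ otherwise. Extend $v(\cdot,\cdot)$ linearly to real arguments and put

$$\Pi=\{a\tilde H+z+e:\ a\in\mathbb R^r,\ z,e\in\mathbb R^l,\ v(a,z)\in v_0+V,\ |a|\le1,\ |e|\le r\delta\}.$$

For (i), write $t=c^*H+z^*$ with $c^*\in\{-1,0,1\}^r$ and $z^*\in\mathbb Z^l$. Then $|c^*\tilde H+z^*-y|\le r\delta+\rho\le1/B$. So $v^*=v(c^*,z^*)$ is within Euclidean distance $\sqrt w<\theta/2$ of the target.

The nearest plane algorithm chooses coefficients from last to first. Since all tail heights exceed $\theta$, it chooses the tail coefficients of $v^*$. Hence $v^*\in v_0+V$, and taking $e=-c^*E$ shows that $t\in\Pi$.

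In the orthonormal Gram–Schmidt frame, the difference between $v_0$ and the target has coordinates of size at most $G/2$ on the head and at most $\sqrt w$ on the tail. Its length is therefore at most $K$. Thus $c=c_0$, and

$$|c_0H+z_0-t|\le K/B+rK\delta+\rho\le4K\rho.$$

For (ii), let $v(a,z)$ be a head vector. Its length is at most $K$. The number $(aH+z)\cdot d$ is an integer, because $a$, $z$ and $Hd$ are integral. Its absolute value is at most

$$l(K/B+rK\delta)\le3wK\rho<1.$$

So it is zero. By linearity, $(aH+z)\cdot d=0$ for all real $(a,z)$ with $v(a,z)\in V$.

Two points of $\Pi$ differ by $(aH+z)+aE+e$, where $v(a,z)\in V$, $|a|\le2$ and $|e|\le2r\delta$. The inner product of this difference with $d$ has absolute value at most $4rl\delta\le w^2\delta$. ∎

## 5 Matrix Functions and Estimation Programs

### 5.1 Matrix Functions

Let $F:X^n\to\mathbb T$ and $0\le i\le n$. The *row* of a prefix $p\in X^i$ is the function $s\mapsto F(ps)$ on all of $X^{n-i}$. The *column* of a suffix $s\in X^{n-i}$ is the function $p\mapsto F(ps)$ on all of $X^i$.

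**Definition 3** The function $F$ has *order at most $2^D$* if, for every $i$, the rows generate an additive group of order at most $2^D$, and so do the columns.

Let $f$ be a matrix function of width $m$ over a finite ring $R$, and let $\chi:R\to\mathbb T$ be an additive homomorphism. Cutting the product after position $i$ gives $f(ps)=U(p)U'(s)$, where $U(p)$ is a row vector and $U'(s)$ is a column vector of length $m_{i+1}$. The row of $p$ in $F=\chi\circ f$ depends additively on $U(p)$, and the column of $s$ depends additively on $U'(s)$. So $F$ has order at most $|R|^m$.

This is the only property of the target that we use. In particular, $f/N$ has order at most $2^D$ when $R=\mathbb Z_N$ and $D\ge m\log N$.

### 5.2 Estimation Programs

Put $w=3(2nD+1)$, take $K$ from (1), and define a fine and a coarse error bound,

$$\varepsilon=2nw^2\delta,\qquad\gamma=6wK\varepsilon.$$

We assume throughout Sections 5 and 6 that

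$$\varepsilon\le K^{-4}.\tag{4}$$

Since $K\ge128w$, both $\varepsilon$ and $\gamma$ are then admissible values of $\rho$ in Lemma 4.3.

An *estimation program* consists of a nonempty set $W\subseteq X^n$ with $|W|\le2nD+1$, together with some tables. Let $P_i$ be the set of prefixes of length $i$ of members of $W$, and let $S_i$ be the set of their suffixes of length $n-i$. For $1\le j\le n$ and $a\in X$, the tables are

$$T_j=\big(\tilde F(ps)\big)_{p\in P_{j-1},\,s\in S_{j-1}},\qquad T_j(a)=\big(\tilde F(pas)\big)_{p\in P_{j-1},\,s\in S_j}.$$

Both $T_j$ and the concatenation $[T_j\mid T_j(a)]$ satisfy the assumptions on $\tilde H$ in Section 4.

On input $x$, the program computes vectors $y_j,u_j\in\mathbb Q^{S_j}$. They are a coarse and a fine estimate of the values $F(x_1\cdots x_js)$ for $s\in S_j$. It starts with $y_0=u_0=(\tilde F(s))_{s\in S_0}$ and performs two steps for each $j=1,\dots,n$.

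**Extend.** Let $c$ be the vector returned by $\mathit{Decode}(T_j,u_{j-1},\varepsilon)$. Set $y_j=c\,T_j(x_j)$.

**Refine.** Let $\Pi_j$ be the set returned by $\mathit{Decode}([T_j\mid T_j(x_j)],(y_{j-1},y_j),\gamma)$. Use linear programming to find vectors $\xi_0,\dots,\xi_j$ with

$$|\xi_0-y_0|\le\delta,\qquad(\xi_{i-1},\xi_i)\in\Pi_i\quad(1\le i\le j).\tag{5}$$

Set $u_j=\xi_j$. If (5) has no solution, set $u_j=0$.

The set $S_n$ contains only the empty string, so $u_n$ is a single number. The output is $h(x)=u_n\bmod1$.

## 6 Learning from Leading Bits

This section proves the main theorem.

**Theorem 6.1** *There is an absolute constant $C$ with the following property. If $b\ge C(\sqrt D+\log n)$, then every $F:X^n\to\mathbb T$ of order at most $2^D$ is learnable with tolerance $O(n^3D^2)2^{-b}$ in deterministic time polynomial in $n$, $|X|$, $D$ and $b$. The algorithm asks at most $2nD+1$ equivalence queries and $O(|X|n^3D^2)$ $b$-bit substitution queries. This applies to $f/N$ for every matrix function $f$ of width $m$ over $\mathbb Z_N$ with $m\log N\le D$.*

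### 6.1 Additional Notation

A string $x\in X^n$ is *covered* by $W$ if two conditions hold for every $0\le i\le n$:

- the row of $x_1\cdots x_i$ is a signed sum of the rows of $P_i$;
- the column of $x_{i+1}\cdots x_n$ is a signed sum of the columns of $S_i$.

These conditions concern the full, exact rows and columns. The algorithm never tests them.

Fix a run of the program on $x$. A coordinate $y_j(s)$ *passes* if $\|y_j(s)-\tilde F(x_1\cdots x_js)\|\le\gamma-\delta$. A coordinate $u_j(s)$ *passes* if $\|u_j(s)-\tilde F(x_1\cdots x_js)\|\le\varepsilon-\delta$. Otherwise the coordinate *fails*. One substitution query decides which is the case.

The *error* of a coordinate is its distance in $\mathbb T$ from $F(x_1\cdots x_js)$. A passing coordinate has error at most $\gamma$ or $\varepsilon$, respectively. Conversely, a coordinate passes if its error is at most $\gamma-2\delta$ or $\varepsilon-2\delta$, respectively.

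### 6.2 The Learning Algorithm

The set $W$ initially contains one arbitrary string. The algorithm repeats the following steps.

1. Fill in the tables for $W$ and submit the resulting estimation program. Halt if the reply is YES.
2. Run the program on the counterexample $x$. Find the first vector in the list $y_1,u_1,y_2,u_2,\dots,y_n,u_n$ that has a failing coordinate.
3. If that vector is $y_j$ or $u_j$, and it fails at $s\in S_j$, add $x_1\cdots x_js$ to $W$.

### 6.3 Analysis of the Algorithm

#### 6.3.1 Properties of the Algorithm

**Claim 1** *If no string is covered at the time it is added to $W$, then at most $2nD$ strings are added.*

**Proof** The empty prefix and the empty suffix always satisfy their conditions. So each added string violates one of the other $2n$ conditions. Consider the strings that violate a fixed condition, in the order in which they are added. None of the corresponding rows, or columns, is a signed sum of its predecessors. By Lemma 4.1 there are at most $D$ of them. ∎

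**Claim 2** *Suppose that every coordinate of $u_{j-1}$ has error at most $\varepsilon$. If $s\in S_j$ and $x_1\cdots x_js$ is covered, then $y_j(s)$ passes.*

**Proof** Let $q=x_1\cdots x_{j-1}$, and let $c$ be the vector found in the Extend step. For a suffix $s'$ of length $n-j+1$, put

$$\Delta(s')=\sum_{p\in P_{j-1}}c_pF(ps')-F(qs').$$

The row of $q$ is a signed sum of the rows of $P_{j-1}$. Lemma 4.3(i) therefore gives $\|\Delta(s')\|\le4K\varepsilon$ for every $s'\in S_{j-1}$.

The quantity $\Delta(s')$ depends additively on the column of $s'$, and the column of $x_js$ is a signed sum of the columns of $S_{j-1}$. Hence $\|\Delta(x_js)\|\le4wK\varepsilon$. Using $\tilde F$ in place of $F$ in the sum adds at most $wK\delta$. The error of $y_j(s)$ is thus at most $5wK\varepsilon\le\gamma-2\delta$. ∎

**Claim 3** *Suppose that every coordinate of $y_1,\dots,y_j$ has error at most $\gamma$. If $s\in S_j$ and $x_1\cdots x_js$ is covered, then $u_j(s)$ passes.*

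**Proof** For $0\le i\le j$, let $t_i$ be the real vector nearest to $y_i$ that is congruent to $(F(x_1\cdots x_is'))_{s'\in S_i}$. Then $|t_i-y_i|\le\gamma$ and $|t_0-y_0|\le\delta$.

Let $H_i$ be the real matrix of true values that $[T_i\mid T_i(x_i)]$ approximates. Modulo 1, the pair $(t_{i-1},t_i)$ is the row of $x_1\cdots x_{i-1}$ restricted to the columns of $H_i$. It is therefore a signed sum of the rows of $H_i$, and Lemma 4.3(i) gives $(t_{i-1},t_i)\in\Pi_i$. So $t_0,\dots,t_j$ is a solution of (5).

Let $\xi_0,\dots,\xi_j$ be the solution found by the program. For $i<j$, let $d_i\in\{-1,0,1\}^{S_i}$ express the column of $x_{i+1}\cdots x_js$ as a signed sum of the columns of $S_i$. Let $d_j$ be the unit vector at $s$. For $1\le i\le j$ and $p\in P_{i-1}$,

$$\sum_{s'\in S_{i-1}}d_{i-1}(s')F(ps')=F(px_i\cdots x_js)=\sum_{s'\in S_i}d_i(s')F(px_is').$$

Thus $H_i$ annihilates $(d_{i-1},-d_i)$ modulo 1. By Lemma 4.3(ii),

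$$\big|(\xi_{i-1}-t_{i-1})\cdot d_{i-1}-(\xi_i-t_i)\cdot d_i\big|\le w^2\delta.$$

Summing over $i$ gives

$$|\xi_j(s)-t_j(s)|\le|(\xi_0-t_0)\cdot d_0|+nw^2\delta\le2w\delta+nw^2\delta\le\varepsilon-2\delta.\qquad∎$$

The final bound does not involve $\gamma$. The coarse estimates only select the sets $\Pi_i$, and their errors are not carried forward.

#### 6.3.2 Correctness of the Algorithm

**Lemma 6.1** *Every counterexample leads to the addition of a string that is not covered.*

**Proof** On a counterexample, $u_n$ has error greater than $\varepsilon$, so it fails. Hence Step 2 finds a vector. If that vector is $y_j$, then every coordinate of $u_{j-1}$ has error at most $\varepsilon$, and Claim 2 shows that the added string is not covered. If it is $u_j$, then all coordinates of $y_1,\dots,y_j$ pass, and Claim 3 gives the same conclusion. ∎

By Lemma 6.1 and Claim 1, the bound $|W|\le2nD+1$ holds throughout. The algorithm receives YES after at most $2nD$ counterexamples.

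#### 6.3.3 Query Complexity

There are at most $2nD+1$ equivalence queries. The tables only grow, and the final ones have $O(n|X||W|^2)$ entries. Each counterexample needs at most $n|W|$ further values. The total number of substitution queries is $O(|X|n^3D^2)$.

#### 6.3.4 Time Complexity

One evaluation makes $2n$ calls to *Decode* and solves $n$ linear programs. Each $y_j$ is a combination of table entries with integer coefficients bounded by $K$. The system (5) depends only on the tables and on $y_0,\dots,y_j$. So the lengths of the numbers do not compound from level to level, and the running time with LLL is polynomial.

With LLL we have $\log K=O(\sqrt D+\log n)$. Condition (4) then holds for $b\ge C(\sqrt D+\log n)$, and $\varepsilon=O(n^3D^2)\delta$. This proves Theorem 6.1. ∎

Stronger reduction trades time for bits.

**Theorem 6.2** *There is an absolute constant $C$ such that, for $D\ge2$ and $b\ge C(\log^2D+\log n)$, the conclusions of Theorem 6.1 hold with the running time multiplied by $2^{O(D\log^2D/b^2)}$.*

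**Proof** We use a form of Schnorr's block reduction [S87]. Divide the basis into consecutive blocks of $\beta\ge2$ vectors, the last possibly shorter. Make each projected block Korkine–Zolotarev reduced, and size reduce the basis. If the Lovász condition with constant $3/4$ fails at a boundary between blocks, swap the two vectors there and repeat.

Reducing a block takes deterministic time $2^{O(\beta)}$ times a polynomial [MV13]. It does not increase the largest height. Indeed, each new height is the minimum of a nonzero projection of the block lattice, and the first old basis vector that survives this projection has projected length at most its old height. Swaps do not increase the largest height either, so all numbers keep polynomial length.

Scale the lattice to be integral, and consider the product of the squared determinants of the initial segments that end at block boundaries. This is a positive integer. Reducing a block leaves it unchanged, and a swap multiplies it by at most $3/4$. So there are polynomially many swaps.

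At termination, $g_i\le\sqrt2\,g_{i+1}$ across each boundary. For $i<j$ within a block, $g_i^2\le\beta^{1+\ln\beta}g_j^2$ [S87, LLS90]. With $\phi=(2\beta^{1+\ln\beta})^{1/2}$, the procedure therefore has quality $(\phi^2,(\log\phi)/\beta)$. By (1),

$$\log K=O\big(\sqrt{D/\beta}\,\log\beta+\log^2\beta+\log nD\big).$$

Take $\beta=2+\lceil C'D\log^2D/b^2\rceil$. Condition (4) holds if first $C'$ and then $C$ are chosen large enough. ∎

## 7 Applications

### 7.1 Sparse Polynomials over $\mathbb Z_{p^k}$

The algorithm of [BTW98] learns polynomials over $\mathbb Z_N$ from exact values, with the whole ring as its alphabet. Noisy interpolation algorithms [SW05, KS20] recover coefficients from leading bits when the monomials are known. In the next theorem the monomials are unknown, and the goal is to predict the values.

**Theorem 7.1** *Let $N=p^k$ be a given prime power and let $b\ge C(\sqrt{t\log N}+\log n)$. For every polynomial $f$ over $\mathbb Z_N$ with $n$ variables and at most $t$ terms, of any degree, $f/N$ is learnable from equivalence and $b$-bit substitution queries. The tolerance is $(nt\log N)^{O(1)}\cdot O(2^{-b})$, and the time is polynomial in $n$, $t$, $p$, $k$ and $b$.*

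**Proof** Let $g$ be a primitive root modulo $N$ if $p$ is odd, and let $g=5$ if $p=2$. Every residue has the form $p^{e_1}(-1)^{e_2}g^{e_3}$ with $0\le e_i<N$. Both $g$ and such exponents can be found in time polynomial in $p$ and $k$, by search modulo $p$ followed by lifting one digit at a time.

Replace each variable by the bits of its three exponents. A monomial becomes a product of factors that each depend on one bit. So $f$ becomes a matrix function of width $t$ in $3n\lceil\log N\rceil$ bits, with diagonal inner matrices. Apply Theorem 6.1 to this function. To evaluate a hypothesis on residues, or to translate a counterexample, first compute the exponents. ∎

### 7.2 Truncated Linear Recurrences

Let $z_j=(uA^jv\bmod N)/N$, where $A$ is an $m\times m$ matrix and $u$, $v$ are vectors over $\mathbb Z_N$. This includes every linear recurrence of order $m$. The generator $x_{j+1}=ax_j+c\bmod N$ has $m=2$. No queries are needed in this setting.

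**Theorem 7.2** *Let $D\ge m\log N$ and $b\ge C\sqrt D$. Given $D$ and $b$-bit approximations of any $2D$ consecutive terms, a deterministic polynomial time algorithm computes the next term with error $O(D^2)2^{-b}$. It is not given $N$, $A$, $u$ or $v$.*

**Proof** After changing $v$, we may call the given values $\tilde z_0,\dots,\tilde z_{2D-1}$. By Lemma 4.1, one of $v,Av,\dots,A^Dv$ is a signed sum of its predecessors. Multiplying by powers of $A$, we obtain $d\in\{-1,0,1\}^D$ with

$$z_{j+D}\equiv\sum_{i<D}d_iz_{j+i}\pmod 1\qquad\text{for all }j\ge0.$$

So in the matrix $(z_{i+j})_{0\le i,j\le D}$, the last row is a signed sum of the other rows, and likewise for the last column. We have approximations of all entries except the corner $z_{2D}$.

Put $w=2D+1$, $\varepsilon=2w^2\delta$ and $\gamma=6wK\varepsilon$. The bound on $b$ gives (4). Apply *Decode* to the upper left $D\times D$ block, with estimate $(\tilde z_D,\dots,\tilde z_{2D-1})$ and $\rho=\varepsilon$. As in Claim 2, the number $y=\sum_{i<D}c_i\tilde z_{i+D}$ satisfies $\|y-z_{2D}\|\le\gamma$.

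Now apply *Decode* to the first $D$ rows, with estimate $(\tilde z_D,\dots,\tilde z_{2D-1},y)$ and $\rho=\gamma$. Choose a point of $\Pi$ whose first $D$ coordinates are within $\delta$ of those of the estimate. By Lemma 4.3(i), a real lift of the true last row is such a point. By Lemma 4.3(ii), applied to $(d,-1)$, the last coordinates of two such points differ by at most $w^2\delta+2D\delta\le\varepsilon$. ∎

### 7.3 Rounded Matrix Products

The pseudorandom functions of [BPR12] and [BLMR13] are rounded matrix products. Theorem 6.1 limits how many bits of an entry any such construction can release, however its matrices are chosen. Let $\lambda$ be a security parameter. Assume that $n$, $|X|$, $D$ and $b$ are polynomial in $\lambda$, that $|X|^n$ is superpolynomial, and that $b\ge4$.

**Lemma 7.1** *If a class is learnable in polynomial time with tolerance at most $1/8$ from equivalence and $b$-bit substitution queries, then the $b$ leading bits of its members can be distinguished from a random function in polynomial time.*

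**Proof** Run the learner on the given oracle, up to its time bound. Test each hypothesis $h$ on $\lambda$ random inputs. If $\|h(x)-\tilde F(x)\|>1/8+\delta$ for one of them, return that input as a counterexample. If there is no such input, accept. Reject if the run ends without acceptance.

For a member of the class, every returned counterexample is valid, so we accept with at least the success probability of the learner. For a random function, the test inputs are all new except with negligible probability. A new input satisfies the test with probability at most $1/4+3\delta\le1/2$. So we accept with negligible probability. ∎

**Corollary 7.1** *If $b\ge C(\sqrt{m\log N}+\log n)$, then no distribution on matrix functions of width $m$ over $\mathbb Z_N$ has pseudorandom $b$ leading bits. This holds even if the modulus is secret.*

## 8 Hardness below the Threshold

We now show that the square root cannot be replaced by a smaller power. The hybrid argument is that of [BPR12]. To reach small widths we substitute an integer for the generator of a cyclotomic ring, as in Gu's integer version of ring LWE [G17].

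Let $k$ be a power of two, let $\mathcal O=\mathbb Z[\zeta]/(\zeta^k+1)$, and consider a family of pairs $(m,k)$ in which $\lambda=mk$ tends to infinity. Fix $0<\nu<1$ and put

$$b=\lceil\lambda^{1-\nu}\rceil,\qquad q=4^b.$$

**Assumption** There is an efficiently samplable distribution $\psi$ on $\mathcal O$, with coefficients bounded by $\lambda^c$ for a constant $c$, that has the following property. For a secret $s$ drawn from $\psi^m$, polynomially many pairs $(a,\,a\cdot s+e\bmod q)$ are indistinguishable from uniform pairs in time polynomial in $\lambda$. Here each $a$ is uniform in $(\mathcal O/q\mathcal O)^m$ and each $e$ is drawn from $\psi$.

This is module LWE with subexponential modulus, in the normal form of [ACPS09]. It is ordinary LWE when $k=1$ and ring LWE when $m=1$. For its relation to worst case lattice problems see [R09, BLPRS13, LS15].

**Theorem 8.1** *Let $N=q^k+1$, $n=\lceil\log^2\lambda\rceil$ and $D=\lceil m\log N\rceil$. Then $b\ge D^{1/2-\nu}$ for large $\lambda$. Under the assumption, matrix functions of width $m$ over $\mathbb Z_N$ on $\{0,1\}^n$ are not learnable in polynomial time with tolerance $1/8$ from equivalence and $b$-bit substitution queries. This holds even if $N$ is known and every answer consists of the true $b$ leading bits.*

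**Proof** We have $D=\Theta(\lambda b)=\Theta(\lambda^{2-\nu})$, and $(1-\nu)/(2-\nu)>1/2-\nu$. This gives the first statement.

Choose a row vector $a\in\mathcal O^m$ with coefficients uniform in $\{0,\dots,q-1\}$. Choose $m\times m$ matrices $Y_i(0)$ and $Y_i(1)$, for $1\le i\le n$, with entries drawn from $\psi$. Put $Y(x)=\prod_iY_i(x_i)$. Multiplication by one of these matrices increases the largest coefficient of a vector by a factor of at most $\mu=\lambda^{c+1}$. Write $\operatorname{ct}(u)$ for the constant coefficient of the first coordinate of $u$.

*The target.* The substitution $\zeta\mapsto q$ is a ring homomorphism from $\mathcal O$ onto $\mathbb Z_N$, with kernel generated by $q-\zeta$. Let $f(x)$ be $q^{k-1}$ times the image of the first coordinate of $aY(x)$. This is a matrix function of width $m$ over $\mathbb Z_N$. In the field of fractions of $\mathcal O$,

$$(q-\zeta)^{-1}=\frac1N\sum_{j<k}q^{k-1-j}\zeta^j.$$

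For $u\in\mathcal O$, the constant coefficient of $u/(q-\zeta)$ modulo 1 depends only on the image of $u$ in $\mathbb Z_N$. For an integer $u$ it equals $uq^{k-1}/N$. Hence

$$f(x)/N\equiv\operatorname{ct}\big(aY(x)/(q-\zeta)\big)\pmod1.$$

The vector $a/(q-\zeta)-a/q=(a/q)\,\zeta\,(q-\zeta)^{-1}$ has coefficients of size at most $2/q$. So

$$\big\|f(x)/N-\operatorname{ct}(aY(x))/q\big\|\le2\mu^n/q.\tag{6}$$

*A pseudorandom function near the target.* Attach the vector $a$ to the root of the binary tree of depth $n$. For a prefix $p$ of length $i-1$ and a bit $j$, put

$$a_{pj}=a_pY_i(j)+e_{pj}\bmod q,$$

where the vectors $e_{pj}$ are drawn independently from $\psi^m$.

We claim that $x\mapsto a_x$ is indistinguishable from a random function. In hybrid $i$, the vectors at depth $i$ are independent and uniform, and deeper vectors follow the recursion. Hybrid 0 is the real function and hybrid $n$ is a random function. A distinguisher reaches only polynomially many nodes, and these can be generated on demand. Hybrids $i-1$ and $i$ then differ by polynomially many samples for each of $2m$ secrets, namely the columns of $Y_i(0)$ and $Y_i(1)$. Applying the assumption to one column at a time proves the claim.

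Expanding the recursion shows that $a_x-aY(x)$ is congruent modulo $q$ to a vector with coefficients of size at most $n\mu^n$. Together with (6), this gives

$$\big\|f(x)/N-\operatorname{ct}(a_x)/q\big\|\le(n+2)\mu^n/q=2^{-2b+O(\log^3\lambda)}.\tag{7}$$

*Truncation.* The two numbers in (7) have the same $b$ leading bits unless $\operatorname{ct}(a_x)/q$ lies within $(n+2)\mu^n/q$ of a multiple of $2^{-b}$. This event can be recognized from $a_x$. For a uniform value it has probability $2^{-b+O(\log^3\lambda)}$, which is negligible. By the claim, a polynomial time algorithm also meets it with negligible probability when it queries $x\mapsto a_x$.

The $b$ leading bits of $f/N$ are therefore pseudorandom. Since $2^n$ is superpolynomial in $\lambda$, Lemma 7.1 completes the proof. ∎

When $k=1$, the theorem has $\log N=\Theta(m^{1-\nu})$, and the learner fails although it sees about half of the bits. In contrast, Theorem 6.1 shows that half of the bits suffice once $\log N$ exceeds a constant multiple of $m+\log n$. When $m=1$, the two theorems place the threshold for products $\prod_ia_i(x_i)\bmod N$ between $(\log N)^{1/2-\nu}$ and $O(\sqrt{\log N}+\log n)$ bits.

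## 9 Concluding Remarks

In [BTW98], the length of a chain of submodules bounds the number of queries. With rounded answers, the logarithm of the order of the row group plays that role, and its square root bounds the number of bits needed. Our upper bounds are unconditional. The lower bound depends on the assumption of Section 8, and it matches them in the exponent only.

Two questions remain. Estimation programs are not matrix functions, and we do not know whether a matrix function of comparable width that approximates the target can be found from the same information. We also do not know whether the term $\log n$ in Theorem 6.1 is necessary.
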